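# Sharp Limits to Consistent Predictive Inference from Harris Ergodic MCMC Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Krüger, Lerch, Thorarinsdottir and Gneiting call an approximation to a posterior predictive distribution consistent if its score divergence vanishes as the Markov chain Monte Carlo (MCMC) sample grows. We ask what any approximation method can achieve when the chain is known only to be Harris ergodic. For proper scoring rules with a mild semicontinuity property, we prove a lower bound. A method that is consistent for truncated versions of the posterior can be forced, by an independence Metropolis–Hastings sampler, to incur the limiting divergence of the truncated predictive distributions. For atomless posteriors, and under continuity conditions on the score and the model, a winsorized mixture estimator attains the bound without any mixing rate. This gives the exact minimax value.

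Under the continuous ranked probability score (CRPS), a winsorized empirical distribution function is consistent whenever the predictive distribution has a finite score. The ordinary one is consistent for all chains if and only if the moment of order 1/2 is finite. Under the logarithmic score, with Gaussian conditional distributions and infinite predictive variance, every method that is consistent for truncated posteriors fails for some chain. A standard stochastic volatility model falls into this case.

## 1 Introduction

A Bayesian forecast is rarely available as a formula. The forecaster holds the output of an MCMC run, and the distribution that is issued and scored is reconstructed from that output. The object of the reconstruction is the posterior predictive distribution

$$F_0=\int_\Theta F_\theta \,\mathrm dP(\theta), \tag{1}$$

where $P$ is the posterior and $F_\theta$ is the predictive distribution given the parameter $\theta$. From draws $\theta_1,\dots,\theta_m$ one can form the *mixture-of-parameters* (MP) estimator

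$$\hat F_m^{\rm MP}=\frac1m\sum_{i=1}^m F_{\theta_i}. \tag{2}$$

One can also simulate $X_i\sim F_{\theta_i}$ and use the empirical distribution function (ECDF) or a kernel density estimate.

Krüger et al. (2021; henceforth KLTG) judge such methods by the divergence $d_{\rm S}$ of a proper scoring rule. They call an approximation $\hat F_m$ *consistent* if $d_{\rm S}(\hat F_m,F_0)\to0$ almost surely. With no assumption on the speed of mixing, they show that the MP estimator and the ECDF are consistent relative to the CRPS when $F_0$ has a finite mean. Their results for the logarithmic score require bounded support. They expect that this requirement can be relaxed for the MP estimator, which they recommend as the default.

These are sufficient conditions for particular methods, and they leave three questions open. First, is there an obstacle to consistency that affects every method? Second, can its size be determined, and does the MP estimator reach the resulting limit? Third, where does the limit lie for the CRPS and the logarithmic score?

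The obstacle we identify is truncation. A slowly mixing chain for $P$ can imitate, for as long as we like, a rapidly mixing chain for a truncated version of $P$. A method that handles the truncated problems correctly therefore inherits their error, provided the divergence is semicontinuous (Theorem 1). Our main result is that, for atomless posteriors and under continuity conditions, this is the *only* unavoidable error (Theorem 3). We construct a reweighted MP estimator whose asymptotic divergence, under every Harris ergodic chain, is at most the worst truncation error. The ordinary MP estimator can miss this limit by an infinite margin, even for independent draws (Theorem 4).

Section 2 introduces the setting and discusses earlier work. Section 3 states the results, Section 4 applies them to three models, and Section 5 discusses their scope. Proofs are given in Appendices A to E.

## 2 Formal Setting

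Let $\Theta$ be a standard Borel space. For a probability measure $\mu$ on $\Theta$, put $F_\mu=\int F_\theta\,\mathrm d\mu(\theta)$. Densities are denoted by lower case letters, and $d_{\rm TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

### 2.1 Samplers and approximation methods

We use ergodicity in the sense of Harris, as is customary for MCMC (Tierney, 1994).

**(A)** The sequence $(\theta_i)$ is a stationary Markov chain with invariant distribution $P$. Its transition kernel $\mathcal K$ satisfies $d_{\rm TV}(\mathcal K^s(\theta,\cdot),P)\to0$ as $s\to\infty$, for every $\theta$.

The proofs of KLTG for the CRPS need only the Ergodic Theorem. Our lower bounds hold a fortiori under that weaker notion of ergodicity, while our upper bounds use (A).

Given the chain, the draws $X_i\sim F_{\theta_i}$ are independent. An *approximation method* computes a distribution $\hat F_m$ from $(\theta_i,X_i)_{i\le m}$, possibly with independent randomization, in such a way that its divergences are measurable. It may be tailored to the scoring rule, to the model, and even to $P$. It is not told the transition kernel, nor whether the chain targets $P$ or a truncation of $P$.

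Two enlargements of the parameter preserve (A). Replacing $\theta$ by $(\theta,X)$, and $F_\theta$ by the point mass $\delta_X$, turns the MP estimator into the ECDF. Appending an independent uniform variable to each draw makes the posterior atomless.

### 2.2 Proper scoring rules and score divergences

Let ${\rm S}$ be a negatively oriented proper scoring rule on a convex class $\mathcal F$ (Gneiting and Raftery, 2007). We assume that $F_0$ and all approximations belong to $\mathcal F$. The score divergence is

$$d_{\rm S}(F,G)=\int\big({\rm S}(F,y)-{\rm S}(G,y)\big)\,\mathrm dG(y)\in[0,\infty].$$

**Table 1.** Scoring rules, divergences and domains.

| Scoring rule | ${\rm S}(F,y)$ | $d_{\rm S}(F,G)$ | $\mathcal F$ |
|---|---|---|---|
| Logarithmic score (LogS) | $-\log f(y)$ | $\int g\log(g/f)$ | all densities |
| CRPS | $\int(F(z)-\mathbf 1\{z\ge y\})^2\,\mathrm dz$ | $\int(F-G)^2$ | all $F$ with finite CRPS |
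| Quadratic score | $\int f^2-2f(y)$ | $\int(f-g)^2$ | square integrable densities |

The CRPS domain in Table 1 is larger than the class with finite mean used by KLTG. Put $\psi_F(z)=|F(z)-\mathbf 1\{z\ge0\}|$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Then ${\rm CRPS}(F,y)=\|\psi_F-\psi_{\delta_y}\|^2$, which is finite exactly when $\psi_F\in L^2$. Expanding the square and applying Tonelli's theorem gives

$$d_{\rm S}(F,G)=\|\psi_F-\psi_G\|^2 \tag{3}$$

on this whole class. The quadratic score satisfies (3) with $\psi_F=f$.

Our general results use two properties of the divergence, for distributions in $\mathcal F$.

**(R1)** If $d_{\rm S}(G_k,F)\to0$, then $\liminf_k d_{\rm S}(G_k,G)\ge d_{\rm S}(F,G)$ for every $G$.

**(R2)** If probability vectors $q^{(k)}$ of fixed finite length converge to a strictly positive vector $q$, then $d_{\rm S}(\sum_jq_j^{(k)}G_j,\sum_jq_jG_j)\to0$ for any fixed $G_j$.

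**Lemma 1 (continuity of score divergences).** *Properties (R1) and (R2) hold for the rules in Table 1. They also hold for every proper scoring rule such that, for all $F,G\in\mathcal F$, the entropy $\int{\rm S}(G,y)\,\mathrm dG(y)$ is finite and*

$$d_{\rm S}(F,G)\le\liminf_{t\downarrow0}d_{\rm S}\big((1-t)F+tG,\,G\big). \tag{4}$$

### 2.3 Truncated posteriors

For a set $E$ of positive posterior probability, write $P_E=P(\cdot\mid E)$ and $F_E=F_{P_E}$. These are the posterior and the predictive distribution that result from restricting the prior to $E$.

Fix a countable measurable partition of $\Theta$ into *cells* $\Theta_1,\Theta_2,\dots$, typically small boxes. A set is *local* if it meets only finitely many cells. A probability measure is local if it is carried by a local set. We assume that $F_\mu\in\mathcal F$ for every local $\mu$.

An *exhaustion* is an increasing sequence of local sets with $0<P(E_k)\to1$. The *truncation error* of the posterior, relative to the chosen cells, is

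$$r_{\rm S}(P)=\sup_{(E_k)}\ \limsup_{k\to\infty}\ d_{\rm S}(F_{E_k},F_0), \tag{5}$$

where the supremum extends over all exhaustions. No sampler or method enters this definition.

A method is *locally consistent* if, for every local set $E$ of positive probability, it is consistent at $F_E$ under every sampler that satisfies (A) with target $P_E$. A lower bound needs some requirement of this kind, in order to exclude the method that ignores the draws and reports $F_0$.

### 2.4 Relation to impossibility results and robust estimation

Adams and Nobel (1998) show that no density estimator is consistent for all stationary ergodic processes, and Györfi et al. (1998) survey and extend negative results for forecasting. The stagewise construction behind Theorem 1 is borrowed from this tradition.

For independent draws, Györfi et al. (1994) rule out Kullback–Leibler consistency over all distributions on the positive integers. Their unfavorable distribution depends on the estimator. In our lower bound the posterior is fixed in advance, and only the sampler depends on the method. For independent draws, the estimator of Barron et al. (1992) is consistent at every density whose divergence from a given reference density is finite. Taking $f_0$ as the reference covers $F_0$ and all its truncations. The failures that we find under the logarithmic score are thus caused by dependence.

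The quantity (5) is an asymptotic relative of *resilience*, which Steinhardt et al. (2018) introduced for estimation in the presence of outliers. Our estimator builds on the median-of-means and trimming principles reviewed by Lugosi and Mendelson (2019). Versions of median-of-means for dependent data appear in Maity and Mitra (2025) and Lovas and Tukora (2026). What we need from these ideas is a one-sided relative bound with constant one, simultaneously over infinitely many cells and without a mixing rate (Theorem 2). We are not aware of an earlier result of this type, or of the minimax identity to which it leads.

## 3 A lower bound and its attainment

### 3.1 Lower bound for all approximation methods

The first result needs neither cells nor any smoothness of the model.

**Theorem 1 (lower bound).** *Assume (R1). Let $E_1\subseteq E_2\subseteq\cdots$ satisfy $0<P(E_k)\to1$ and $F_{E_k}\in\mathcal F$. Suppose that, for each $k$, a method satisfies $d_{\rm S}(\hat F_m,F_{E_k})\to0$ in probability under every stationary, uniformly ergodic independence sampler with target $P_{E_k}$. Then there is an independence Metropolis–Hastings sampler with target $P$ that satisfies (A) and under which*

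$$\limsup_{m\to\infty}d_{\rm S}(\hat F_m,F_0)\ \ge\ \limsup_{k\to\infty}d_{\rm S}(F_{E_k},F_0)\quad\text{almost surely.}$$

The sampler is reversible and is started in equilibrium. Its only defect is a proposal distribution with light tails relative to the posterior.

### 3.2 Winsorized mixture estimator

Theorem 1 exploits regions that have been visited too rarely. The MP estimator is also vulnerable to regions that have been visited too often. This second kind of error can be removed.

Choose integers $L=L_m$ with $L/\log m\to\infty$ and $L/m\to0$, such as $L=\lceil\log^2m\rceil$. Put $b=\lfloor m/L\rfloor$ and $n=Lb$, and split the first $n$ draws into $L$ consecutive batches of length $b$. Let $Y_{lj}$ be the fraction of batch $l$ that falls into cell $j$, and let $M_j$ be a median of $Y_{1j},\dots,Y_{Lj}$. Each visited cell receives the weight

$$\lambda_j=\frac{\sum_{l=1}^L\min(Y_{lj},2M_j)}{\sum_{l=1}^LY_{lj}}\in[0,1].$$

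With $J_i$ the index of the cell that contains $\theta_i$, the *winsorized mixture* (WM) estimator is

$$\hat F_m^{\rm WM}=F_{\hat P_m},\qquad \hat P_m=\frac{\sum_{i=1}^n\lambda_{J_i}\delta_{\theta_i}}{\sum_{i=1}^n\lambda_{J_i}}. \tag{6}$$

If (6) is undefined, we use (2). A cell that is visited at a similar rate in all batches keeps weight one. A cell that most batches miss is dropped.

**Theorem 2 (no cell is overweighted).** *Under (A), the following statements hold almost surely as $m\to\infty$. The total variation distance between $\hat P_m$ and the empirical measure of $\theta_1,\dots,\theta_n$ tends to zero, $\hat P_m(\Theta_j)\to P(\Theta_j)$ for every $j$, and*

$$\sup_{j:\,P(\Theta_j)>0}\frac{\hat P_m(\Theta_j)}{P(\Theta_j)}\longrightarrow1. \tag{7}$$

If infinitely many cells have positive probability, the raw frequencies of independent draws violate (7). Their supremum is at least $1/(mP(\Theta_{J_m}))$. As $1/P(\Theta_{J_1})$ has infinite mean, this sequence is almost surely unbounded by the Borel–Cantelli lemma.

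Property (7) says that, at the resolution of the cells, $\hat P_m$ looks like a truncation of $P$. The next condition ensures that finer detail is harmless.

**(C)** There is a bounded measurable map $u$ from $\Theta$ into a separable Banach space with the following property. Let $\mu_k$ and $\nu_k$ be local probability measures with $\mu_k(\Theta_j)=\nu_k(\Theta_j)$ for all $j$ and $k$. If $\int u\,\mathrm d\mu_k$ and $\int u\,\mathrm d\nu_k$ both converge to $\int u\,\mathrm dP$, then

$$\limsup_k d_{\rm S}(F_{\mu_k},F_P)=\limsup_k d_{\rm S}(F_{\nu_k},F_P).$$

If $F_\theta$ is constant on each cell, (C) holds for every scoring rule, with $u=0$. Below we verify it for the CRPS and the quadratic score in all models with $F_\theta\in\mathcal F$, and for the logarithmic score in all conditionally Gaussian models.

**Theorem 3 (exact minimax divergence).** *Let $P$ be atomless and satisfy (C).*

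*(a) Under (A), $\limsup_m d_{\rm S}(\hat F_m^{\rm WM},F_0)\le r_{\rm S}(P)$ almost surely.*

*(b) Assume also (R1) and (R2), and let (C) hold for every $P_E$ with $E$ local. Then the WM estimator is locally consistent, and*

$$\min_{\hat F}\ \sup_{\mathcal K}\ \operatorname{ess\,sup}\ \limsup_{m\to\infty}\ d_{\rm S}(\hat F_m,F_0)=r_{\rm S}(P). \tag{8}$$

*The minimum extends over all locally consistent methods, and the supremum over all samplers that satisfy (A). The WM estimator attains the minimum.*

Under the assumptions of part (b), some locally consistent method is consistent at $F_0$ for every sampler if and only if $r_{\rm S}(P)=0$. The competitors in (8) may be designed with $P$ in mind, whereas the weights in (6) use only the draws and the cells.

### 3.3 CRPS and quadratic score

**Theorem 4 (consistency relative to the CRPS and the quadratic score).** *Let ${\rm S}$ be the CRPS or the quadratic score, and let $F_0$ and every $F_\theta$ belong to the domain in Table 1. Choose the cells so that $d_{\rm S}(F_\theta,F_{\theta'})\le1$ whenever $\theta$ and $\theta'$ share a cell.*

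*(a) Condition (C) holds and $r_{\rm S}(P)=0$. Under (A), the WM estimator is consistent.*

*(b) The MP estimator is consistent for every sampler that satisfies (A) if and only if*

$$\int d_{\rm S}(F_\theta,F_0)^{1/2}\,\mathrm dP(\theta)<\infty.$$

*If the integral is infinite and the draws are independent, then $\limsup_m d_{\rm S}(\hat F_m^{\rm MP},F_0)=\infty$ almost surely.*

Suitable cells exist because $L^2$ is separable, and they do not depend on the posterior. Part (b) is the Banach space law of large numbers of Mourier (1953) and its converse. We include it for comparison with part (a).

Now take $F_\theta=\delta_X$ as in Section 2.1. Since $d_{\rm CRPS}(\delta_x,\delta_{x'})=|x-x'|$, unit intervals of $X$ can serve as cells. The resulting *winsorized ECDF* uses only the sample $(X_i)$.

**Corollary 1 (sample-based approximations under the CRPS).** *Under (A), the winsorized ECDF is consistent at every $F_0$ with finite CRPS. Within this class, the ECDF is consistent for every sampler that satisfies (A) if and only if $\int|x|^{1/2}\,\mathrm dF_0(x)<\infty$.*

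The exponent 1/2 is familiar from kernel mean embeddings (Sejdinovic et al., 2013). A distribution on $[0,\infty)$ with $1-F_0(x)=x^{-1/2}/\log x$ for large $x$ separates the two statements. No further extension is possible among forecasts with finite CRPS. If the CRPS of $F_0$ is infinite, then $\int(F-F_0)^2=\infty$ for every such forecast $F$.

### 3.4 Logarithmic score

Suppose that every $F_\theta$ is a nondegenerate normal distribution, so that $\log f_\theta$ is a quadratic polynomial. Choose the cells so that its three coefficients, the mean and the log standard deviation each vary by at most 1/2 within a cell.

**Theorem 5 (a dichotomy under the logarithmic score).** *In a conditionally Gaussian model with these cells, (C) holds for every posterior.*

*(a) If $d_{\rm LogS}(\mathcal N(0,1),F_0)<\infty$, then $r_{\rm LogS}(P)=0$, and the WM estimator is consistent under (A).*

*(b) Otherwise, and in particular if $F_0$ has an infinite second moment, $r_{\rm LogS}(P)=\infty$. For every locally consistent method there is then an independence sampler that satisfies (A) and under which $\limsup_m d_{\rm LogS}(\hat F_m,F_0)=\infty$ almost surely.*

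For bounded predictive densities, the dividing line is therefore finite variance. Student $t$ predictive distributions that arise as normal scale mixtures, as in the simulation study of KLTG, fall under (a) exactly when they have more than two degrees of freedom.

## 4 Examples

### 4.1 A uniform predictive distribution

Let $(x_j)_{j\in\mathbb Z}$ increase strictly from 0 to 1. Let $\phi_j$ be the piecewise linear hat function that equals one at $x_j$ and vanishes outside $(x_{j-1},x_{j+1})$. Take $\Theta=\mathbb Z$, $P(\{j\})=\int\phi_j$ and $f_j=\phi_j/\int\phi_j$. The hat functions sum to one on $(0,1)$, so $F_0$ is uniform.

Every finite mixture of the $f_j$ vanishes near 0 and 1, and so has infinite logarithmic divergence. By Theorem 1, every method that is consistent for the finite truncations has $\limsup_m d_{\rm LogS}(\hat F_m,F_0)=\infty$ under some sampler satisfying (A).

This model meets condition (B) of KLTG as printed, yet its MP divergence is infinite for every $m$. The uniform law of large numbers invoked for their Theorem 2 also requires $\sup_xf_\theta(x)$ to be integrable under the posterior, which fails here. Some addition to (B) is therefore needed, and this remains so for every other locally consistent method.

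### 4.2 Stochastic volatility

Random walk log volatilities are common in macroeconomic forecasting (Clark and Ravazzolo, 2015). Consider the basic specification

$$Y_t\mid h_t\sim\mathcal N(0,e^{h_t}),\qquad h_t\mid h_{t-1},\omega\sim\mathcal N(h_{t-1},\omega^2),$$

with $h_0$ fixed and an inverse Gamma prior on $\omega^2$. We observe nonzero values $y_1,\dots,y_T$ and predict $Y_{T+1}$, with parameter $\theta=(h_1,\dots,h_{T+1},\omega^2)$.

The likelihood is bounded, so the posterior is proper. On $[0,1]^T\times[1,\infty)$, the posterior density of $(h_1,\dots,h_T,\omega^2)$ is at least a constant times a negative power of $\omega$. Since $\mathbb E(Y_{T+1}^2\mid h_T,\omega)=\exp(h_T+\omega^2/2)$, the predictive variance is infinite.

Theorem 5(b) therefore applies, for every such data set and all prior hyperparameters. No locally consistent method is consistent relative to the logarithmic score under (A) alone.

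### 4.3 A hierarchical normal model

Let $y_j\sim\mathcal N(\alpha_j,s_j^2)$ for finitely many groups, with known $s_j>0$ and independent effects $\alpha_j\sim\mathcal N(\xi,\tau^2)$. Give $\xi$ a standard normal prior and, independently, $\tau^2$ a Gamma prior with shape $a$. The choice $a=1/2$ is a half-normal prior on $\tau$. Smaller shapes are used to shrink variances towards zero (Bitto and Frühwirth-Schnatter, 2019).

We predict the effect in a new group, so that $\theta=(\xi,\tau)$ and $F_\theta=\mathcal N(\xi,\tau^2)$. Besides the quadratic score, we consider the score of Hyvärinen (2005). Up to a constant factor, its divergence is

$$d_{\rm H}(F,G)=\int g\,\big((\log f)'-(\log g)'\big)^2,$$

which we use for positive, continuously differentiable densities.

**Proposition 1 (hierarchical model).** *In this model, $f_0$ is positive, bounded and smooth.*

*(a) Relative to the quadratic score, the WM estimator with the cells of Theorem 4 is consistent under (A), for every $a>0$. If $a<1/4$ and the draws are independent, the divergence of the MP estimator tends to infinity almost surely.*

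*(b) Let $a=1/2$. Suppose that a method is consistent relative to $d_{\rm H}$, under (A), for every restriction of $P$ to a relatively compact subset of $\mathbb R\times(0,\infty)$. Then $\limsup_m d_{\rm H}(\hat F_m,F_0)=\infty$ almost surely under some independence sampler for $P$ that satisfies (A).*

Thus a smooth predictive distribution can exhibit either kind of failure. In (a) the fault lies with the MP estimator, and reweighting repairs it. In (b) it is shared by all methods that handle the truncated posteriors.

## 5 Discussion

Under the conditions of Theorem 3, the existence of a consistent approximation is decided by a deterministic calculation. One truncates the posterior, removes the truncation gradually, and checks whether the score divergence vanishes however this is done. If it does, the WM estimator is consistent for every Harris ergodic sampler. If it does not, every locally consistent method fails for some such sampler.

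This sharpens the contrast that KLTG draw between the two main scoring rules. Under the CRPS, consistency is available wherever the score is finite. Under the logarithmic score, restrictions on the model or the sampler are needed for every locally consistent method, and a standard forecasting model lies beyond the limit.

Our analysis has three restrictions. First, the lower bound is a worst case over samplers. It does not apply when a mixing rate is known, and it does not show that any particular Gibbs sampler is inadequate. Second, the results concern expected scores. The MP density can converge at almost every outcome while its divergence is infinite. Gustafsson and Villani (2026) study the Monte Carlo error at a given extreme outcome. Third, we obtain no rates, and we have not examined how the cells and the number of batches affect performance in finite samples. Whether (8) holds without condition (C), for a different estimator, remains open.

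## Appendix A: Continuity of score divergences

### Proof of Lemma 1

For the CRPS and the quadratic score, both properties follow from (3).

For the logarithmic score, $d_{\rm S}(G_k,F)\to0$ implies $g_k\to f$ in $L^1$, by Pinsker's inequality. Property (R1) follows by passing to almost everywhere convergent subsequences and applying Fatou's lemma to $g\log(g/g_k)-g+g_k\ge0$. The divergence in (R2) is at most $\log\max_j(q_j/q_j^{(k)})$, which tends to zero.

In the general case, write ${\rm S}(F,G)=\int{\rm S}(F,y)\,\mathrm dG(y)$ and $G^t=(1-t)F+tG$. Propriety gives ${\rm S}(G_k,G^t)\ge{\rm S}(G^t,G^t)$. By linearity in the second argument,

$$(1-t)\,d_{\rm S}(G_k,F)+t\,d_{\rm S}(G_k,G)\ \ge\ (1-t)\,d_{\rm S}(G^t,F)+t\,d_{\rm S}(G^t,G).$$

Hence $\liminf_kd_{\rm S}(G_k,G)\ge d_{\rm S}(G^t,G)$ for $0<t<1$, and (4) yields (R1).

For (R2), put $G_q=\sum_jq_jG_j$. The function $H(q)={\rm S}(G_q,G_q)$ is finite and concave on the simplex, and so it is continuous in the relative interior. For large $k$, the vector $q^{(k)}$ is the midpoint of the probability vectors $q$ and $2q^{(k)}-q$. Linearity and propriety give

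$$0\le d_{\rm S}(G_{q^{(k)}},G_q)\le2H(q^{(k)})-H(2q^{(k)}-q)-H(q)\longrightarrow0.\qquad\square$$

## Appendix B: The lower bound

### Proof of Theorem 1

Let $\rho=\limsup_kd_{\rm S}(F_{E_k},F_0)$. After passing to a subsequence, we may assume that this is a limit. Choose real numbers $\rho_k<d_{\rm S}(F_{E_k},F_0)$ with $\rho_k\to\rho$. By (R1) there are $\varepsilon_k>0$ such that, for all $G\in\mathcal F$,

$$d_{\rm S}(G,F_{E_k})<\varepsilon_k\quad\Longrightarrow\quad d_{\rm S}(G,F_0)>\rho_k. \tag{9}$$

*The samplers.* Let $1=w_1\ge w_2\ge\cdots>0$ be numbers to be chosen. Put $w(\theta)=w_k$ on $E_k\setminus E_{k-1}$, where $E_0=\emptyset$, and $w(\theta)=1$ on the remaining null set. Let $Q$ be the probability measure with $\mathrm dQ\propto w\,\mathrm dP$. The independence sampler $\mathcal K$ proposes $\theta'\sim Q$ and accepts it with probability $\min(1,w(\theta)/w(\theta'))$.

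This kernel is reversible with respect to $P$. As $w\le1$, it satisfies $\mathcal K(\theta,\cdot)\ge w(\theta)Q$, so it is $P$-irreducible and aperiodic. A Metropolis–Hastings kernel with these two properties converges to its target in total variation from every starting point (Tierney, 1994, Theorem 1 and Corollary 2). Its stationary version therefore satisfies (A).

Let $\mathcal K_k$ be the sampler on $E_k$ with proposal $Q(\cdot\mid E_k)$ and the same acceptance rule. It has target $P_{E_k}$ and depends only on $w_1,\dots,w_k$. It is uniformly ergodic, because $\mathcal K_k(\theta,\cdot)\ge w_kQ(\cdot\mid E_k)$.

*Coupling.* Couple the stationary initial states of the two samplers so that they differ with probability $1-P(E_k)$. Couple each pair of proposals so that they differ with probability $1-Q(E_k)\le w_{k+1}/P(E_1)$. Use common random numbers for the acceptance steps, for the $X_i$ and for the method. The two versions of $\hat F_m$ then differ with probability at most

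$$1-P(E_k)+m\,w_{k+1}/P(E_1). \tag{10}$$

*Choice of the weights.* Suppose that $w_1,\dots,w_k$ have been chosen, and let $m_0=0$. By hypothesis there is an $m_k>m_{k-1}$ such that, under $\mathcal K_k$, we have $d_{\rm S}(\hat F_{m_k},F_{E_k})<\varepsilon_k$ with probability at least $1-1/k$. Put $w_{k+1}=\min(w_k,1/(km_k))$.

Under the resulting sampler $\mathcal K$, (9) and (10) give

$$\mathbb P\big(d_{\rm S}(\hat F_{m_k},F_0)>\rho_k\big)\ \ge\ P(E_k)-\frac1k-\frac1{kP(E_1)}\longrightarrow1.$$

Almost surely, infinitely many of these events occur, which proves the claim. $\square$

## Appendix C: The winsorized mixture estimator

We use the Ergodic Theorem also in its vector form (Mourier, 1953). Under (A), if $u$ is a measurable map into a separable Banach space and $\int\|u\|\,\mathrm dP<\infty$, then $n^{-1}\sum_{i\le n}u(\theta_i)\to\int u\,\mathrm dP$ in norm, almost surely. This follows from the scalar form by approximating $u$ in mean by simple functions.

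Write $p_j=P(\Theta_j)$. Cells with $p_j=0$ are almost surely never visited, and we ignore them.

### Proof of Theorem 2

*Step 1: most batches are accurate on a fixed set.* For a measurable set $E$, let $Y_l(E)$ be the fraction of batch $l$ that falls into $E$. We claim that

$$\frac1L\sum_{l=1}^L|Y_l(E)-P(E)|\longrightarrow0\quad\text{almost surely.} \tag{11}$$

Put $U_i=\mathbf 1\{\theta_i\in E\}-P(E)$ and, for fixed $s$, let $\bar U_i=s^{-1}\sum_{t=0}^{s-1}U_{i+t}$. The averages of $U_i$ and of $\bar U_i$ over a batch differ by at most $2s/b$. The left side of (11) is therefore at most $n^{-1}\sum_{i\le n}|\bar U_i|+2s/b$. As $b\to\infty$, this converges almost surely to $\mathbb E|\bar U_1|$, which tends to zero as $s\to\infty$. Both limits follow from the Ergodic Theorem.

*Step 2: a bound for all cells at once.* Put $Z_{lj}=\min(Y_{lj}/p_j,6)$, so that $\mathbb EZ_{lj}\le1$. We claim that

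$$\limsup_{m\to\infty}\ \sup_j\ \frac1L\sum_{l=1}^LZ_{lj}\le1\quad\text{almost surely.} \tag{12}$$

Fix $\eta>0$. By (A) there is an $s$ such that

$$\Gamma=\{\theta:\ d_{\rm TV}(\mathcal K^s(\theta,\cdot),P)\le\eta\}$$

has positive probability. The distance in this definition is nonincreasing in $s$. Take $m$ so large that $b\ge s$, and let $\mathcal H_t$ be the σ-field generated by $\theta_1,\dots,\theta_t$. For $l\ge4$, let $V_l$ indicate that batch $l-2$ visits $\Gamma$.

Condition on the chain up to the first such visit in batch $l-2$. Batch $l$ starts more than $b$ steps later. By the Markov property, its conditional law is within $\eta$ of its stationary law in total variation. Since $0\le Z_{lj}\le6$, it follows that

$$\mathbb E\big(V_lZ_{lj}\mid\mathcal H_{(l-3)b}\big)\le1+6\eta\quad\text{for every }j. \tag{13}$$

Fix $i\le n$, and let $l(i)$ be the batch that contains it. For $l\ge l(i)+3$, the index $J_i$ is $\mathcal H_{(l-3)b}$-measurable, so (13) also holds with $j=J_i$. For these $l$, the variables

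$$V_lZ_{lJ_i}-\mathbb E\big(V_lZ_{lJ_i}\mid\mathcal H_{(l-3)b}\big)$$

are $\mathcal H_{lb}$-measurable and bounded by 6 in absolute value. They are martingale differences along each residue class of $l$ modulo 3. By the Azuma–Hoeffding inequality, their sum over one class exceeds $\eta L$ with probability at most $\exp(-\eta^2L/72)$. Hence

$$\sum_{l=l(i)+3}^LV_lZ_{lJ_i}\le(1+9\eta)L\quad\text{for all }i\le n, \tag{14}$$

outside an event of probability at most $3m\exp(-\eta^2L/72)$. These probabilities are summable in $m$, because $L/\log m\to\infty$. Almost surely, (14) therefore holds for all large $m$.

For a visited cell $j$, apply (14) with $i$ the time of its first visit. Batches before $l(i)$ contribute nothing to $\sum_lZ_{lj}$, and batches $l(i)$ to $l(i)+2$ contribute at most 18. Thus

$$\sup_j\sum_{l=1}^LZ_{lj}\le18+(1+9\eta)L+6\,\#\{4\le l\le L:\ V_l=0\}.$$

The last count is $o(L)$, by (11) with $E=\Gamma$. Letting $\eta\downarrow0$ along a sequence proves (12).

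*Step 3: the weights.* Put $\tilde p_j=L^{-1}\sum_l\min(Y_{lj},2M_j)$. If $M_j>3p_j$, then at least half of the $Z_{lj}$ exceed 3, and their average is at least 3/2. For large $m$, (12) excludes this for all $j$ simultaneously. Then $2M_j\le6p_j$, and so

$$\tilde p_j\le\frac{p_j}L\sum_{l=1}^LZ_{lj}\le(1+o(1))\,p_j\quad\text{uniformly in }j. \tag{15}$$

For fixed $j$, the median satisfies $|M_j-p_j|\le2L^{-1}\sum_l|Y_{lj}-p_j|$. Moreover,

$$|\min(Y_{lj},2M_j)-p_j|\le|Y_{lj}-p_j|+2|M_j-p_j|.$$

By (11), $\tilde p_j\to p_j$. The total $T_m=\sum_j\tilde p_j$ is at most one, so $T_m\to1$ by Fatou's lemma.

We have $\hat P_m(\Theta_j)=\tilde p_j/T_m$, which gives convergence for each cell. As the supremum in (7) is at least one, (15) gives (7). Finally, $T_m\hat P_m=n^{-1}\sum_i\lambda_{J_i}\delta_{\theta_i}$ is bounded above by the empirical measure. The total variation distance in the theorem is thus at most $1-T_m$. $\square$

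### Proof of Theorem 3

*(a)* Since $u$ is bounded, Theorem 2 and the Ergodic Theorem give $\int u\,\mathrm d\hat P_m\to\int u\,\mathrm dP$ almost surely. Fix a realization for which this and the conclusions of Theorem 2 hold. Pass to a subsequence along which $d_{\rm S}(\hat F_m^{\rm WM},F_0)$ tends to its limit superior.

Let $\kappa_m$ be the supremum in (7), and put

$$c_j^{(m)}=\frac{\hat P_m(\Theta_j)}{\kappa_m+1/m}.$$

Then $c_j^{(m)}<p_j$ and $c_j^{(m)}\to p_j$ for every $j$. Each vector $c^{(m)}$ has finitely many nonzero entries. We can therefore select a further subsequence $(m_k)$ along which $c^{(m_k)}$ is nondecreasing in every coordinate.

Since $P$ is atomless, each cell contains sets $E_{j1}\subseteq E_{j2}\subseteq\cdots$ with $P(E_{jk})=c_j^{(m_k)}$. We take $E_{jk}$ empty when this number is zero. The sets $E_k=\bigcup_jE_{jk}$ are local and increasing, and

$$P(E_k)=\frac1{\kappa_{m_k}+1/m_k}\to1,\qquad P_{E_k}(\Theta_j)=\hat P_{m_k}(\Theta_j)\quad\text{for all }j.$$

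Thus $(E_k)$ is an exhaustion, and $\int u\,\mathrm dP_{E_k}\to\int u\,\mathrm dP$. Condition (C) yields

$$\lim_kd_{\rm S}(\hat F_{m_k}^{\rm WM},F_0)=\limsup_kd_{\rm S}(F_{E_k},F_0)\le r_{\rm S}(P).$$

*(b)* Let $P'=P_E$ with $E$ local, and let $(E_k)$ be an exhaustion for $P'$. Put

$$\nu_k=P'(\cdot\mid E_k),\qquad\mu_k=\sum_j\nu_k(\Theta_j)\,P'(\cdot\mid\Theta_j),$$

where the sum extends over the finitely many cells charged by $P'$. These measures agree on the cells, and both converge to $P'$ in total variation. By (R2), $d_{\rm S}(F_{\mu_k},F_{P'})\to0$. By (C) for $P'$, the same holds for $\nu_k$. Hence $r_{\rm S}(P')=0$, and part (a) applied to $P'$ shows that the WM estimator is locally consistent.

Part (a) now bounds the left side of (8) by $r_{\rm S}(P)$. Conversely, Theorem 1 applies to every locally consistent method and every exhaustion. Taking the supremum over exhaustions completes the proof. $\square$

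## Appendix D: Specific scoring rules

In both proofs we may assume that $P$ is atomless when applying Theorem 3(a). Appending a uniform variable changes neither the hypotheses nor the estimator.

### Proof of Theorem 4

*(a)* Put $v(\theta)=\psi_{F_\theta}$, a nonnegative element of $L^2$. For every $\mu$ we have $\psi_{F_\mu}=\int v\,\mathrm d\mu$ pointwise almost everywhere. By the choice of cells, $v$ is bounded in norm on local sets. Thus $F_\mu\in\mathcal F$ for local $\mu$.

Pick a point $\vartheta_j$ in each cell, and let $u(\theta)=v(\theta)-v(\vartheta_j)$ on $\Theta_j$, so that $\|u\|\le1$. For measures as in (C),

$$\psi_{F_{\mu_k}}-\psi_{F_{\nu_k}}=\int u\,\mathrm d\mu_k-\int u\,\mathrm d\nu_k\longrightarrow0\quad\text{in }L^2.$$

In view of (3), this proves (C).

Along any exhaustion, $\int_{E_k}v\,\mathrm dP$ increases almost everywhere to $\psi_{F_0}\in L^2$. By dominated convergence, it converges in $L^2$. As $P(E_k)\to1$, we obtain $r_{\rm S}(P)=0$, and Theorem 3(a) gives consistency.

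*(b)* The stated integral is finite if and only if $\int\|v\|\,\mathrm dP<\infty$. In that case, the vector Ergodic Theorem gives consistency. Otherwise, for independent draws, the Borel–Cantelli lemma gives $\limsup_m\|v(\theta_m)\|/m=\infty$ almost surely. Since $v\ge0$, we have $\|\psi_{\hat F_m^{\rm MP}}\|\ge\|v(\theta_m)\|/m$, and (3) completes the proof. $\square$

Corollary 1 follows because $\|\psi_{\delta_x}\|=|x|^{1/2}$.

### Proof of Theorem 5

Let $\mathcal G$ be the class of distributions $G$ whose densities satisfy

$$c^{-1}e^{-cx^2}\le g(x)\le c\,e^{-x^2/c}\quad\text{for all }x,$$

with a constant $c$ that depends on $G$. This class contains $\mathcal N(0,1)$, and it contains $F_\mu$ for every local $\mu$.

Suppose that $d_{\rm LogS}(G,F_0)<\infty$ for one $G\in\mathcal G$. The entropy inequality gives

$$\frac1{2c}\int x^2f_0(x)\,\mathrm dx\le d_{\rm LogS}(G,F_0)+\log\int e^{x^2/(2c)}g(x)\,\mathrm dx<\infty.$$

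The log ratio of any two densities in the class is $O(1+x^2)$, so the divergence is then finite for all $G\in\mathcal G$. Consequently, either all these divergences are finite and $F_0$ has a finite second moment, or all of them are infinite.

In the infinite case, both sides of the equation in (C) are infinite, and $r_{\rm LogS}(P)=\infty$. Theorem 1, applied to any exhaustion, proves (b).

In the finite case, let $u(\theta)=f_\theta\in L^1$. Within a cell, $|\log f_\theta(x)-\log f_{\theta'}(x)|\le1+x^2$. For measures as in (C), it follows that

$$|\log f_{\mu_k}(x)-\log f_{\nu_k}(x)|\le1+x^2.$$

Both densities converge to $f_0$ in $L^1$, so the left side tends to zero in $F_0$-probability. By dominated convergence, the difference of the two divergences tends to zero. This proves (C).

For an exhaustion, the functions $g_k=\int_{E_k}f_\theta\,\mathrm dP$ increase to $f_0$. We have $0\le\log(f_0/g_k)\le\log(f_0/g_1)$, and the upper bound is $F_0$-integrable. Hence

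$$d_{\rm LogS}(F_{E_k},F_0)=\int f_0\log(f_0/g_k)+\log P(E_k)\longrightarrow0.$$

Thus $r_{\rm LogS}(P)=0$, and Theorem 3(a) proves (a). $\square$

## Appendix E: Details for the hierarchical model

### Proof of Proposition 1

The posterior density $p(\xi,\tau)$ equals $\tau^{2a-1}$ times a function that is positive and continuous on $\mathbb R\times[0,\infty)$. Given $\tau$, the posterior of $\xi$ is normal with variance at least $(1+\sum_js_j^{-2})^{-1}$. So $f_0$ is a mixture of normal densities whose variances are bounded away from zero. It is therefore positive, bounded, smooth and square integrable.

*(a)* The first statement follows from Theorem 4. For $a<1/4$, choose $\gamma$ with $2<\gamma<1/(2a)$. For independent draws there is a $c>0$ such that

$$\mathbb P\Big(\min_{i\le m}\tau_i>m^{-\gamma}\Big)\le\exp(-c\,m^{1-2a\gamma}),$$

which is summable. Since $\|f_\theta\|^2=1/(2\sqrt\pi\,\tau)$, almost surely $\|\hat f_m^{\rm MP}\|^2\ge m^{\gamma-2}/(2\sqrt\pi)$ for all large $m$. The divergence thus tends to infinity.

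*(b)* If $d_{\rm H}(G_k,F)\to0$, then every subsequence has a further subsequence along which $(\log g_k)'\to(\log f)'$ almost everywhere. Fatou's lemma gives (R1). By Theorem 1, it suffices to find increasing, relatively compact sets with $P(E_k)\to1$ and $d_{\rm H}(F_{E_k},F_0)\to\infty$.

For a relatively compact set $E$ of positive probability, put $g_E=\int_Ef_\theta\,\mathrm dP$, so that $0<g_E\le f_0$. Let

$$I(E)=\int_0^1f_0\,\big((\log g_E)'-(\log f_0)'\big)^2\,\mathrm dx\ \le\ d_{\rm H}(F_E,F_0).$$

We show that $E$ can be enlarged so that $I(E)$ grows by a fixed amount. For small $\epsilon>0$, the set

$$R_\epsilon=\{(\xi,\tau):\ |\xi|\le2,\ \sin(\xi/\epsilon)>0,\ \epsilon\le\tau\le2\epsilon\}$$

is disjoint from $E$, and $g_{R_\epsilon}=O(\epsilon)$ uniformly. Let $\varphi_t$ be the $\mathcal N(0,t^2)$ density. Substituting $\xi=\epsilon z$ and $\tau=\epsilon t$ gives

$$g_{R_\epsilon}'(x)=\int_1^2\!\!\int\mathbf 1\{\sin z>0,\ |\epsilon z|\le2\}\,p(\epsilon z,\epsilon t)\,\varphi_t'(x/\epsilon-z)\,\mathrm dz\,\mathrm dt.$$

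As $a=1/2$, the density $p$ is continuous up to $\tau=0$. Hence $g_{R_\epsilon}'(x)=p(x,0)\chi(x/\epsilon)+o(1)$ uniformly on $[0,1]$, where

$$\chi(y)=\int_1^2\!\!\int\mathbf 1\{\sin z>0\}\,\varphi_t'(y-z)\,\mathrm dz\,\mathrm dt.$$

The function $\chi$ is the derivative of a smoothed square wave, and the smoothing multiplies each Fourier coefficient by a positive number. So $\chi$ is continuous and periodic, with mean zero and mean square $\beta>0$. Uniformly on $[0,1]$,

$$(\log g_{E\cup R_\epsilon})'(x)=(\log g_E)'(x)+\frac{p(x,0)}{g_E(x)}\,\chi(x/\epsilon)+o(1).$$

Expanding the square in $I$ and averaging over the oscillations, we obtain

$$\lim_{\epsilon\downarrow0}I(E\cup R_\epsilon)-I(E)=\beta\int_0^1\frac{f_0(x)\,p(x,0)^2}{g_E(x)^2}\,\mathrm dx\ \ge\ \beta\int_0^1\frac{p(x,0)^2}{f_0(x)}\,\mathrm dx=:2c_0.$$

The constant $c_0>0$ does not depend on $E$. Every such $E$ thus has a relatively compact superset for which $I$ is larger by at least $c_0$.

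Starting from $E_0=\emptyset$, form $E_k$ by adding the box $[-k,k]\times[1/(k+1),k+1]$ to $E_{k-1}$ and then enlarging $k$ times. Then $P(E_k)\to1$ and $d_{\rm H}(F_{E_k},F_0)\ge kc_0$. $\square$
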